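# Learning Partially Observable Action Models: Halving the Exponent of Exact Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an exact online algorithm for learning deterministic action models from partial observations. With $n$ fluents and preconditions of at most $k$ literals, the algorithm of Shahaf, Chang and Amir spends $O(k(2n)^{k+1})$ time and space per step. For every fixed $k$ and $\varepsilon>0$, we reduce this to $O(n^{\lfloor k/2\rfloor+1+\varepsilon})$ per step, amortized, plus a polynomial start-up cost. The prior and the observations remain arbitrary. The belief state remains a propositional circuit whose number of variables is bounded independently of the execution length. For unrestricted preconditions, the cost per step falls from exponential to $O(n^3)$, after a start-up cost linear in the vocabulary. For $k=1$, and for actions given by $n$ conditional effects of any width, we obtain $O(n^{1+\varepsilon})$ per step and prove a nearly matching lower bound.

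## 1 Introduction

An agent that sees only part of its world, and does not know what its actions do, must learn the dynamics and track the state together. An exact solution keeps every pair of a state and an action model that agrees with the agent's experience. This task is called Simultaneous Learning and Filtering, or SLAF (Amir 2005).

Shahaf, Chang and Amir (2006) solved it for general deterministic actions. Their algorithm, DAG-SLAF, stores the possible pairs as a formula with shared subformulas, that is, a directed acyclic graph (DAG). The set of leaves does not grow with time. For $t$ steps, $n$ fluents and preconditions of at most $k$ literals, the algorithm takes time and space

$$O\big(I+t\,k(2n)^{k+1}\big),$$

where $I$ is the total size of the prior and the observations. Each step examines every candidate rule of the executed action.

We show that a step can cost roughly the square root of the number of candidate rules. For fixed $k$ and $\varepsilon>0$ and an action set $A$, our algorithm (Section 3) takes total time and space

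$$O\big(I+t\,n^{\lfloor k/2\rfloor+1+\varepsilon}+|A|\,n^{O(1)}\big).$$

The last exponent depends only on $k$ and $\varepsilon$. A tradeoff version saves a polynomial factor on updates as soon as $t\ge|A|n^{\delta}$, for any fixed $\delta>0$. The algorithm is deterministic and assumes nothing about which fluents are observed or how often.

The saving comes from letting many executions of an action share one circuit. This cannot be done directly, because the input of a later execution depends on the output of an earlier one, and sharing would create a cycle. We break these cycles with a bounded number of *checkpoints*, which are extra leaves that name intermediate states. As the execution grows, the checkpoints move farther apart.

Section 4 applies the same method to long preconditions, and Section 5 proves the lower bound.

**Related Work.** The closest result is Theorem 3.2 of Shahaf, Chang and Amir (2006), together with its complexity analysis. We know of no later improvement of its exponent. Shahaf and Amir (2007) use circuits for filtering with a given model. The tractable algorithms of Amir and Chang (2008) restrict the class of actions. Later work studies version spaces under full observation (Aineto & Scala 2024), safe models (Le, Juba & Stern 2024), lifted models (Gösgens, Jansen & Geffner 2026), and exploration for conditional effects (Jewett, Solow & Saisubramanian 2026).

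Our tools are classical. Guessing intermediate configurations goes back to Savitch (1970) and Nepomnjaščiĭ (1970). Sharing a circuit among independent inputs is known as mass production (Uhlig 1974; Paul 1976). Splitting tuples in half and multiplying matrices is familiar from clique and dominating-set algorithms (Nešetřil & Poljak 1985; Eisenbrand & Grandoni 2004). Gurevich and Shelah (1989) handle memory accesses by sorting.

Among logical encodings, Janota, Grigore and Manquinho (2017) express acyclicity by matrix multiplication. Katz, Hanna and Dershowitz (2005) avoid copying a transition relation by using universal quantifiers, whereas our formulas remain propositional. Our contribution is the online reduction from exact SLAF to batch evaluation with a bounded set of leaves, and the bounds that follow from it.

## 2 The Learning Problem

EXAMPLE. An agent faces a panel with a button, a dial, a lamp and some hidden relays. Pushing the button or turning the dial may switch a relay, depending on the positions of other relays. The agent sees only the lamp. It wants to know which wirings and relay positions are still possible.

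We use the framework of Amir (2005). Let $P$ be a set of $n$ fluents and $A$ a finite set of actions. A *state* is a truth assignment to $P$. An *action model* $R$ determines whether an action is possible in a state and, if so, its unique successor. An *observation* is a formula over $P$.

**Definition 2.1 (SLAF).** A *transition belief state* is a set $\rho$ of pairs $\langle s,R\rangle$. Given actions and observations $\langle a_i,o_i\rangle_{1\le i\le t}$, a *run* is a tuple $(R,s_0,\dots,s_t)$ such that $\langle s_0,R\rangle\in\rho$ and, for every $i\geq1$:

1. under $R$, action $a_i$ is possible in $s_{i-1}$ and leads to $s_i$;
2. $s_i\models o_i$.

The set $\mathrm{SLAF}[\langle a_i,o_i\rangle_{1\le i\le t}](\rho)$ consists of the pairs $\langle s_t,R\rangle$ of all runs.

**Definition 2.2 (Representation).** A *DAG* is a Boolean circuit of fan-in at most two, and its size is its number of nodes. Its leaves are constants, fluents, propositions describing $R$, and auxiliary propositions. It *represents* the set of pairs $\langle s,R\rangle$ that extend to a satisfying assignment.

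DAG-SLAF uses $n$ auxiliary leaves, which name the initial state. We assume that the prior $\rho$ is given by a formula $\varphi$ over the fluents and model propositions, and we put $I=|\varphi|+\sum_i|o_i|$. Operations on pointers and indices take unit time.

## 3 Batched Update of Transition Models

We adopt the vocabulary and semantics of Shahaf, Chang and Amir. A *term* is a consistent, possibly empty, conjunction of literals. Let $1\le k\le n$. The vocabulary $L^0$ contains a proposition $a_G^F$ for every action $a$, literal $F$, and term $G$ of at most $k$ literals. It says that $a$ causes $F$ when $G$ holds. An action model is a truth assignment to $L^0$. Axioms on models, such as their formula *base*, can be included in $\varphi$.

**Definition 3.1 (Rule Semantics).** For a model $R$, put

$$\mathrm{Fire}_F(a,s)=\bigvee_G\big(a_G^F\wedge G(s)\big).\tag{1}$$

Possibility and the successor state are given by

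$$\mathrm{Poss}(a,s)=\bigwedge_{f\in P}\neg\big(\mathrm{Fire}_f(a,s)\wedge\mathrm{Fire}_{\neg f}(a,s)\big),\tag{2}$$

$$\mathrm{Succ}(a,s)_f=\mathrm{Fire}_f(a,s)\vee\big(s_f\wedge\neg\mathrm{Fire}_{\neg f}(a,s)\big).\tag{3}$$

Given (1), formulas (2) and (3) need only $O(n)$ gates. We therefore concentrate on evaluating (1) at many states together.

**Definition 3.2 (Batch Evaluator).** A *batch evaluator* of width $b$ and cost $(\pi,\mu)$ consists of two circuits.

- The *preparation circuit* reads the model propositions of one action $a$. It can be built, with its leaves, in time $\pi$.
- The *query circuit* reads the outputs of the preparation circuit and $b$ states $x_1,\dots,x_b$. For all values of the model and the states, it outputs $\mathrm{Fire}_F(a,x_j)$ for every $F$ and $j$. It can be built in time $\mu\ge bn$.

The inputs and outputs that belong to $x_j$ form *slot* $j$.

**Algorithm Overview** (Figure 1). Let $B=|A|b$. The auxiliary leaves form $B$ checkpoints $c^0,\dots,c^{B-1}$, each a vector of $n$ propositions. We cut the execution into at most $B$ *lanes* of $\ell$ consecutive steps. Lane $j$ starts from $c^j$, and a constraint equates $c^j$ with the end of the preceding lane. Steps may share a query circuit if they have the same action and the same position in their lanes. When the lanes are full, we double $\ell$ and rebuild.

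As in DAG-SLAF, a vector *expl* of nodes describes the current state, and a node *kb* collects the constraints. A *socket* is a node that copies its only input; we can redirect that input in constant time. Each slot reads its state through $n$ sockets. So does each observation.

```
PROCEDURE LANE-SLAF(<a_i,o_i> for 1 ≤ i ≤ t, φ)
1: build the preparation circuit of every action
2: build φ0, the formula φ with the fluents replaced by c^0
3: ℓ := 1; RESTART
4: for i = 1..t do
5:     store a_i; build o_i on n new sockets
6:     if i > Bℓ then
7:         ℓ := 2ℓ; RESTART; for i' = 1..i-1 do STEP(i')
8:     STEP(i)
9: return kb ∧ ⋀_f (f ↔ expl_f)

PROCEDURE RESTART
1: discard all nodes created by STEP; clear the table open
2: expl := c^0; kb := φ0

PROCEDURE STEP(i)
1: write i-1 = jℓ + p with 0 ≤ p < ℓ        {lane j, position p}
2: if p = 0 and j > 0 then
       kb := kb ∧ ⋀_f (c^j_f ↔ expl_f); expl := c^j
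3: if open(p,a_i) is undefined or has no free slot then
       open(p,a_i) := a new query circuit for a_i,
                      with all slot sockets pointing to FALSE
4: take a free slot of open(p,a_i); point its sockets to expl;
       call its outputs fire_F
5: kb := kb ∧ ⋀_f ¬(fire_f ∧ fire_¬f)
6: for f in P do expl_f := fire_f ∨ (expl_f ∧ ¬fire_¬f)
7: point the sockets of o_i to expl; kb := kb ∧ o_i
```

*Figure 1: LANE-SLAF.*

The algorithm does not need to know $t$ or any future input. The returned formula can be formed after any step in $O(n)$ extra time.

EXAMPLE: SHARING CIRCUITS. Let $b=2$, and let the agent perform *push, turn, push, push, turn, turn*. Then $B=4$, and after six steps $\ell=2$. Steps 1 and 3 share a circuit for *push* at position 0. Steps 2 and 6 share a circuit for *turn* at position 1. Step 3 reads $c^1$. Had it read the result of step 2, the first shared circuit would depend on its own output.

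### Correctness

**Theorem 3.3.** *With any batch evaluator, LANE-SLAF returns a DAG that represents $\mathrm{SLAF}[\langle a_i,o_i\rangle_{1\le i\le t}](\rho)$. It has at most $|A|bn$ auxiliary leaves. Its satisfying assignments to the fluents, model propositions and used checkpoints correspond one-to-one to the runs.*

PROOF. Whenever STEP($i$) is called, $i\le B\ell$. Hence $j<B$, which bounds the number of leaves.

To see that the graph is acyclic, order its nodes as follows. Start with the leaves and preparation circuits. Then, for $p=0,\dots,\ell-1$, list the query circuits of position $p$, followed by the nodes made in line 6 of STEP at that position. A slot at position $p$ reads constants, a checkpoint, or line-6 nodes of position $p-1$, all of which come earlier. Finish with the prior, the observations and the remaining constraints. None of these feeds a query circuit or a line-6 node.

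Now fix an assignment to the leaves of the final graph. Let $R$ be its model and $s$ its assignment to $P$. Let $x_i$ be the value at the sockets of the slot of step $i$, and let $y_i$ be the value at that step's line-6 nodes. Put $y_0=c^0$.

Definition 3.2 holds for all inputs. The outputs of this slot are therefore $\mathrm{Fire}_F(a_i,x_i)$, whatever was later connected to the other slots. Thus

$$y_i=\mathrm{Succ}(a_i,x_i),\qquad 
x_i=\begin{cases}c^j&\text{if } i-1=j\ell,\\ y_{i-1}&\text{otherwise.}\end{cases}$$

The root is true exactly when

$$\varphi(c^0,R)\ \wedge\bigwedge_{j:\,0<j\ell<t}(c^j=y_{j\ell})\ \wedge\ \bigwedge_{i=1}^t\big(\mathrm{Poss}(a_i,x_i)\wedge o_i(y_i)\big)\ \wedge\ (s=y_t).\tag{4}$$

If (4) holds, then $x_i=y_{i-1}$ for every $i$. So $(R,y_0,\dots,y_t)$ is a run ending in $s$, and this run determines all used checkpoints.

Conversely, given a run $(R,s_0,\dots,s_t)$, set $s=s_t$ and set each used checkpoint $c^j$ to $s_{j\ell}$. Induction on $i$ gives $x_i=s_{i-1}$ and $y_i=s_i$, so (4) holds. The two constructions are inverse to each other. ∎

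### Complexity

Let $\omega(x,y,z)$ be the infimum of the numbers $w$ such that multiplying an $\lceil N^x\rceil\times\lceil N^y\rceil$ matrix by an $\lceil N^y\rceil\times\lceil N^z\rceil$ matrix has bilinear rank $O(N^w)$ over $\mathbb Q$. This function is symmetric, and is at least the sum of any two of its arguments. Put

$$u=\lceil k/2\rceil,\qquad h=\lfloor k/2\rfloor+1,\qquad e_k(\beta)=\omega(\beta,u,h)-\beta.$$

Note that $u\le h$ and $u+h=k+1$.

**Theorem 3.4 (Main Theorem).**

*(a) For every $\varepsilon>0$ there is an integer $C\ge1$ with the following property. For all $1\le k\le n$, with $m=(2n+1)^{\lfloor k/2\rfloor+1}$, exact SLAF can be computed online in total time and space*

$$O\big(I+(t+|A|m^C)\,m^{1+\varepsilon}\big),$$

*using at most $|A|nm^C$ auxiliary leaves. The hidden constant depends only on $\varepsilon$.*

*(b) For fixed $k$, $\beta>0$ and $\varepsilon>0$, it can be computed online in total time and space*

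$$O\big(I+(t+|A|n^\beta)\,n^{e_k(\beta)+\varepsilon}\big),$$

*using $O(|A|n^{\beta+1})$ auxiliary leaves.*

The proof uses three lemmas and the following theorem of Lotti and Romani (1983):

$$\lim_{x\to\infty}\big(\omega(x,1,1)-x\big)=1.\tag{5}$$

**Lemma 3.5.** *With an evaluator of width $b$ and cost $(\pi,\mu)$, LANE-SLAF takes total time and space $O\big(I+|A|(\pi+\mu)+t\mu/b\big)$.*

PROOF. Consider the graph after $i$ steps with lane length $\ell'$. For each position and action, at most one query circuit is not full. So there are at most $i/b+\ell'|A|$ query circuits.

Let $\ell$ be the final lane length. Each earlier length $\ell'\in\{1,2,4,\dots,\ell/2\}$ was abandoned after $B\ell'$ steps, so it accounts for at most $2\ell'|A|$ query circuits. The number ever built is thus at most $t/b+3\ell|A|$.

Either $\ell=1$, or $t>B\ell/2$ and hence $\ell|A|<2t/b$. In both cases at most $7t/b+3|A|$ query circuits are built. The same bound covers the total size of the tables *open*.

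There are $t+B(\ell-1)\le3t$ calls to STEP. Apart from building query circuits, each takes time $O(n)=O(\mu/b)$. The prior, the observations and the preparation circuits are built only once, in time $O(I+(t+1)n+|A|\pi)$. In particular, replaying an observation only redirects its $n$ sockets. ∎

The next lemma is standard (cf. Fischer & Meyer 1971). We include the proof to account for bit costs.

**Lemma 3.6.** *For fixed $x,y,z,\varepsilon>0$, a circuit for the Boolean matrix product of shape $\lceil N^x\rceil\times\lceil N^y\rceil\times\lceil N^z\rceil$ can be built in time $O(N^{\omega(x,y,z)+\varepsilon})$.*

PROOF. Fix an integer $q\ge2$ and a rational bilinear algorithm for the shape $\lceil q^x\rceil\times\lceil q^y\rceil\times\lceil q^z\rceil$ that has $K\le q^{\omega(x,y,z)+\varepsilon/2}$ products. After clearing denominators, it has integer coefficients and computes $D$ times the product, for some integer $D\ne0$.

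Pad the input with zeros and apply the algorithm recursively to depth $d=\lceil\log_qN\rceil$. The rank $K$ is at least the number of entries in each of the three base matrices. Each level therefore uses $O(K^d)$ arithmetic operations.

On inputs in $\{0,1\}$, all intermediate integers have $O(d)$ bits. The result is $D^d$ times the integer product, and its nonzero entries are exactly the true entries of the Boolean product. Schoolbook arithmetic gives size and construction time $K^dd^{O(1)}$, which is within the bound. ∎

**Lemma 3.7.** *Let $N=2n+1$. Suppose a circuit for the Boolean product of shape $b\times N^u\times N^h$ can be built in time $M$. Then there is a batch evaluator of width $b$ with $\pi=k^{O(1)}N^{k+1}$ and $\mu=O(M+bN^h)$.*

PROOF. Let $\Lambda$ consist of the $2n$ literals and the constant TRUE. For a tuple $\sigma$ over $\Lambda$, let $\sigma(s)$ be the value of its conjunction in state $s$.

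Define a matrix $W$ with rows $\sigma\in\Lambda^u$ and columns $(\tau,F)$, where $\tau\in\Lambda^{h-1}$ and $F$ is a literal. If the literals of $\sigma$ and $\tau$ together form a term $G$, put $W[\sigma,(\tau,F)]=a_G^F$. Otherwise the entry is FALSE. There are at most $N^h$ columns. The preparation circuit simply lists these entries.

For states $x_1,\dots,x_b$, put $X[j,\sigma]=\sigma(x_j)$. Since $u+h-1=k$, the terms that arise from pairs $(\sigma,\tau)$ are exactly those with at most $k$ literals. Hence, with $XW$ denoting the Boolean product,

$$\mathrm{Fire}_F(a,x_j)=\bigvee_{\tau\in\Lambda^{h-1}}\Big(\tau(x_j)\wedge(XW)[j,(\tau,F)]\Big).$$

The value of a tuple takes one gate, given the value of its prefix. Everything except the product therefore takes $O(bN^h)$ gates and time. ∎

PROOF OF THEOREM 3.4. For (a), use (5) to choose an integer $C\geq1$ with $\omega(C,1,1)\le C+1+\varepsilon/2$. Let $b=m^C$. The product in Lemma 3.7 fits within the shape $m^C\times m\times m$. Lemma 3.6, applied with $\varepsilon/2$, lets us take $\mu=O(b\,m^{1+\varepsilon})$. Since $N^{k+1}\le m^2$ and $k=O(\log m)$, the same bound holds for $\pi$.

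For (b), let $b=\lceil N^\beta\rceil$. The exponent $\omega(\beta,u,h)$ is at least $\beta+h$ and at least $k+1$. Lemmas 3.6 and 3.7 thus give $\pi,\mu=O(n^{\omega(\beta,u,h)+\varepsilon})$.

In both cases, Theorem 3.3 and Lemma 3.5 complete the proof. ∎

**Explicit Exponents.** Building on the bound $\omega(1,1,1)\le9/4$ (OpenAI 2026), Uznański (2026, Theorem 1.1) proves that, for $x\ge y\ge z>0$,

$$\omega(x,y,z)\le\begin{cases}x+y&\text{if }z\le xy/(x+y),\\[2pt] (xy+yz+zx)^2/(4xyz)&\text{otherwise.}\end{cases}\tag{6}$$

Amanov, van den Berg and Zuiddam (2026, Theorem 1.2) give this bound over every field. Theorem 3.4 does not depend on (6), but (6) makes it explicit.

In part (a), we may take $C=\lceil1/(2\varepsilon)\rceil$. In part (b), $e_k(\beta)=k+1-\beta$ for $\beta\le uh/(k+1)$, so a polynomial saving begins at $t=|A|n^\delta$ for any $\delta>0$. The following table lists exponents of $n$ per step, omitting $\varepsilon$.

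| $k$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| DAG-SLAF | 2 | 3 | 4 | 5 | 6 |
| Theorem 3.4(b), $\beta=k$ | 5/4 | 2 | 7/3 | 73/24 | 69/20 |
| Theorem 3.4(a) | 1 | 2 | 2 | 3 | 3 |

The middle row uses $O(|L^0|)$ leaves, within a constant factor of the vocabulary of DAG-SLAF. Its start-up cost is absorbed once $t\ge|A|n^k$.

Identifying a model can require that order of steps even under full observation. To see this, consider the rules $a_G^f$ in which $G$ consists of $k$ positive literals other than $f$. Their $2^{|A|(n-k)\binom nk}$ subsets define distinct transition relations. A deterministic agent with a fixed initial state can see at most $2^{nt}$ histories, so it needs $t\ge|A|(n-k)\binom nk$ steps in the worst case.

On short executions the start-up cost can be avoided. Run DAG-SLAF until the bound of Theorem 3.4 first becomes the smaller one, and then replay the history with LANE-SLAF. Both bounds have the form $I$ plus an affine function of $t$, so one switch suffices. The total cost is within a constant factor of their minimum.

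### Inference

The Tseitin (1968) translation turns our DAG into a 3-CNF formula of proportional size, and each satisfying assignment extends uniquely. The size bounds therefore also apply to the input of a SAT solver or model counter.

The checkpoints do not enlarge exhaustive search. By Theorem 3.3, it suffices to enumerate $c^0$ and $R$, as for DAG-SLAF, and obtain the other checkpoints by simulation. We do not claim faster inference. Satisfiability remains NP-hard, because $\varphi$ is arbitrary.

## 4 Algorithms for Long Preconditions

The bound of Theorem 3.4 grows exponentially with $k$. This section gives two evaluators whose cost per step does not. Theorem 3.3 and Lemma 3.5 apply to both, since their proofs use only (2), (3) and Definition 3.2.

### 4.1 Unrestricted Actions

With $k=n$, every deterministic transition relation can be expressed, and $|L^0|=2n3^n|A|$. At every step, DAG-SLAF then examines $2n3^n$ propositions. We pay for the vocabulary only once.

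**Theorem 4.1.** *For $k=n$, exact SLAF can be computed online in total time and space $O(I+|L^0|+tn^3)$, using at most $|A|n2^n=o(|L^0|)$ auxiliary leaves.*

PROOF. The preparation circuit tabulates $\mathrm{Fire}_F(a,s)$ for all $F$ and $s$. Identify terms with words in $\{0,1,*\}^n$, where $*$ marks an absent fluent. For a fixed $F$, put $T_0[G]=a_G^F$. For $v\in\{0,1\}^{j-1}$, $e\in\{0,1\}$ and $w\in\{0,1,*\}^{n-j}$, put

$$T_j[v,e,w]=T_{j-1}[v,e,w]\vee T_{j-1}[v,*,w].$$

By induction, $T_j[g]$ is the disjunction of $a_G^F$ over all $G$ obtained by replacing some of the first $j$ symbols of $g$ by $*$. Hence $T_n[s]=\mathrm{Fire}_F(a,s)$. Since $\sum_{j=1}^n2^j3^{n-j}\le2\cdot3^n$, we have $\pi=O(n3^n)$.

Take $b=2^n$. The query circuit handles records with four fields: state, tag, slot number and data. For each state $s$, it forms one record with tag 0 whose data are the $2n$ table entries for $s$. For each slot $j$, it forms a record with state $x_j$, tag 1 and slot number $j$. Unspecified fields are zero. It then proceeds in three stages:

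1. Sort the records by (state, tag).
2. From left to right, let each record with tag 1 copy the updated data of its left neighbor.
3. Sort the records by (tag, slot number).

After the first sort, the records of each state are consecutive and begin with its table record. So every slot record receives the correct data. The second sort puts the answers in fixed positions.

Batcher's (1968) network sorts $Q$ records with $O(Q\log^2Q)$ comparators and can be built in that time. Here $Q=2^{n+1}$ and each record has $O(n)$ bits. Thus $\mu=O(2^nn^3)$, which is also $O(n3^n)$. Apply Theorem 3.3 and Lemma 3.5. ∎

### 4.2 Actions with Few Rules

Suppose each action has at most $r$ conditional effects, each with a precondition term and an effect term of any length. We describe such models in a smaller vocabulary. For $1\le j\le r$, the proposition $\mathit{pre}(a,j,E)$ says that literal $E$ occurs in the precondition of rule $j$ of action $a$. The proposition $\mathit{eff}(a,j,F)$ says that $F$ occurs in its effect. Equation (1) becomes

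$$\mathrm{Fire}_F(a,s)=\bigvee_{j=1}^r\Big(\mathit{eff}(a,j,F)\wedge\neg\bigvee_E\big(\mathit{pre}(a,j,E)\wedge\neg E(s)\big)\Big).\tag{7}$$

Copying this formula at each step costs $\Theta(rn)$.

**Theorem 4.2.** *Let $m=\max(r,2n)$, and let $\varepsilon$ and $C$ be as in Theorem 3.4(a). In this vocabulary, exact SLAF can be computed online in total time and space $O(I+(t+|A|m^C)m^{1+\varepsilon})$, using at most $|A|nm^C$ auxiliary leaves.*

PROOF. Take $b=m^C$, and let the preparation circuit list the propositions of $a$. Form the $b\times2n$ matrix that marks the false literals in each input state. Its Boolean product with the $2n\times r$ matrix *pre* marks the rules whose preconditions fail. Negate this product and multiply by the $r\times2n$ matrix *eff*. The result is (7) for all $b$ states.

Both products fit within the shape $m^C\times m\times m$, so $\pi,\mu=O(b\,m^{1+\varepsilon})$ as before. Apply Theorem 3.3 and Lemma 3.5. ∎

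## 5 A Lower Bound

When observations are terms and the prior is trivial, $I=O(nt)$. For $k=1$, or for $r=n$ in Section 4.2, our DAGs then have size $O(tn^{1+\varepsilon})$ once $t/|A|$ exceeds a polynomial in $n$. We show that the exponent 1 cannot be lowered.

**Theorem 5.1.** *Let $3\le t\le2^{\lfloor n/3\rfloor}$, let $|A|=\lfloor n/3\rfloor+2$, and let $\varphi$ be TRUE. Use either the vocabulary with $k=1$ or that of Section 4.2 with $r=n$. For some sequence of $t$ actions and term observations, every DAG representing the resulting belief state has size $\Omega(nt/\log(nt))$. This holds for any number of auxiliary leaves.*

PROOF. Let $d=\lfloor n/3\rfloor$. Choose three disjoint vectors $x,y,z$ of $d$ fluents each. Let $R^*$ be the following model.

- For $1\le i\le d$, action $\mathit{flip}_i$ causes $\neg x_i$ if $x_i$ holds, and $x_i$ if $\neg x_i$ holds.
- For every $j$, action *show* causes $z_j$ if $y_j$ holds, and $\neg z_j$ if $\neg y_j$ holds.
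- For every $i$, action *mask* causes all the literals $\neg z_j$ if $x_i$ holds.

Both vocabularies can express $R^*$, and its actions are always possible.

Perform $T=\lfloor t/3\rfloor$ rounds, each consisting of a flip, *show* and *mask*. Choose the flips along a Gray code. Then $x=x^0\oplus g_i$ after round $i$, where $x^0$ is the initial value and $g_1,\dots,g_T$ are distinct. At the end of round $i$, we have $z=y$ if $x^0=g_i$, and $z=0$ otherwise.

Choose arbitrary sets $J_1,\dots,J_T\subseteq\{1,\dots,d\}$. At the end of round $i$, observe $\bigwedge_{j\in J_i}\neg z_j$. Let all other observations be TRUE, and pad to $t$ steps with *mask*. Every such sequence can occur, for instance when $y=0$.

Under $R^*$, the vector $y$ never changes, and the final value of $x$ determines $x^0$. Therefore $j\notin J_i$ exactly when the final belief state contains a pair $\langle s,R^*\rangle$ in which $x=g_i\oplus g_T$ and $y$ is the $j$th unit vector. The $2^{dT}$ choices of the sets thus give distinct belief states.

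Both vocabularies have $O(n^3)$ propositions. Up to renaming auxiliary leaves, there are at most $(Z+n)^{O(Z)}$ DAGs of size at most $Z$. Each represents one belief state. If size $Z$ suffices for all our sequences, then $Z\log(Z+n)=\Omega(dT)=\Omega(nt)$, which gives the claim. ∎

## 6 Conclusion

Exact learning and filtering need not pay for every candidate rule at every step. With a bounded set of checkpoints, the exponent per step falls from $k+1$ to $\lfloor k/2\rfloor+1+\varepsilon$. For unrestricted actions, the size of the vocabulary becomes an additive cost.

The time bounds are amortized, and the DAGs have more auxiliary leaves than those of DAG-SLAF. Fast matrix multiplication brings large constants, and we have not run experiments. Our lower bound settles the exponent for $k=1$ and for $n$ rules per action. The best exponent for $k\ge2$ remains open, as does whether a polynomial saving is possible when the only auxiliary leaves name the initial state.
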